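# Sharp convergence rates for the relaxation penalty in measured-state stochastic model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the measured-state stochastic MPC scheme of Fiacchini, Mammarella and Dabbene, in which ellipsoidal constraints can be enlarged at a price $\mu$ and the first input is left free. For large $\mu$, the scheme is meant to reproduce the controller that relaxes as little as possible. We determine how large $\mu$ must be, for input matrices of full column rank. First, with horizon $N\ge2$, the two control laws differ by $O(\mu^{-1/(2^{2N-1}-1)})$ uniformly on bounded sets, and a two-input plant of order $N+3$ attains this exponent. Second, noise does not average the slow convergence away. For each $N\ge3$ there is a plant, of dimension growing with $N$, whose error is at least of order $\mu^{-1/(2^{N-1}-1)}$ on an open set of states, and hence in expectation under nondegenerate Gaussian noise. Third, if the state radius exceeds the tube radius but not the input radius, the error is $O(1/\mu)$ for every horizon. Even in that case, with the LQR gain and terminal cost, no nondecreasing penalty is exact on a positive-measure set of infeasible states, unless the LQR gain equals the one-step minimum-norm gain.

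## 1 INTRODUCTION

Under unbounded disturbances, a stochastic model predictive control (SMPC) problem initialized at the measured state can become infeasible. One family of remedies changes the initial condition of the prediction [3,4]. Another keeps the measurement and softens the constraints [5].

The scheme of Fiacchini, Mammarella and Dabbene [1] belongs to the second family. Its constraints are ellipsoids, tightened by probabilistic reachable sets. When they cannot be met, a backup problem enlarges their radii by the least possible amount. The two phases are then merged into one convex program, called MS-SMPC, which charges the enlargement with a weight $\mu$. It is argued in [1] that a sufficiently large weight recovers the two-phase controller, and the later version [2] also seeks minimal relaxation through a linear penalty.

For polyhedral constraints this reasoning is sound at each state [6,7]. Ellipsoids are different. Whenever relaxation is needed, the least one leaves no strictly feasible plan, so the controller places itself where Slater's condition fails. This happens on an open set of states, which the noise visits. We therefore ask: *how close is the input applied by MS-SMPC to the minimal-relaxation input, as a function of $\mu$?*

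The closest results concern a single, fixed program. Friedlander and Tseng [8] show that such a weighting is exact precisely when the second phase has a Lagrange multiplier. They also show that growth of order $\gamma>1$ around the first-phase solution set puts the weighted solution within $O(\mu^{-1/(\gamma-1)})$ of that set. For convex quadratic inequalities, Wang and Pang [9] obtain $\gamma=2^d$, where $d$ is a degree of singularity, and Sturm [10] treats matrix inequalities. These results suggest the form of the exponent, but they do not answer the question. Their constants depend on the state in an uncontrolled way. They bound the distance to a set, and the usual passage to the selected minimizer halves the exponent [11]. Nor do they say which singularities are compatible with a contractive tube, reach the first input, or have positive probability.

Our main tool is a Hölder estimate for minimizers under ellipsoidal constraints that is uniform in the centres and radii and needs no constraint qualification. It gives a global error bound, whose exponent we show to be optimal over all designs. We then show that minimal relaxation can maintain a deep singularity on an open set of states. Finally, a simple inequality between the radii removes the dependence of the exponent on the horizon, although it does not restore exactness. Fractional-power penalties, the classical remedy for a missing multiplier [12], do not restore it either.

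Section 2 defines the two controllers and Section 3 develops the tools. The main theorems are in Section 4, with proofs in the Appendix. Sections 5 and 6 treat the closed loop and the benchmark of [1], and Section 7 lists what remains open.

**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, $\|x\|_Q^2=x^\top Qx$, $a_+=\max\{a,0\}$, and $\mathbb N_a^b=\{a,\dots,b\}$. We set
$$\tau_d\doteq\frac1{2^d-1},\qquad b=b(x)\doteq1+\|x\|.$$
Positive constants $C,c$ may change from line to line and never depend on $\mu$. They may depend on the state only in Proposition 2, Section 5 and Appendices B and C.

## 2 Measured-state stochastic MPC

### 2.1 SMPC problem formulation

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\tag{1}$$
with i.i.d. noise of zero mean and covariance $\Gamma_w$. The construction in [1] selects a gain $K$, a rate $\lambda\in(0,1)$, and ellipsoids of shapes $W_x,W_u$ and radii $r_x,r_u$ inside the state and input polytopes. We choose coordinates in which $W_x=I$ and $W_u=I$. The conditions of [1] then read
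$$\|A+BK\|\le\lambda,\quad\|K\|\le1,\quad\Gamma_w\preceq(1-\lambda)^2I,\quad0<\rho\le\min\{r_x,r_u\},\tag{2}$$
where the tube radius $\rho$ encodes the violation level. The tightened radii are the positive numbers
$$s^x_\ell\doteq r_x-\rho(1-\lambda^\ell),\qquad s^u_\ell\doteq r_u-\rho(1-\lambda^\ell),\qquad s_N\doteq\min\{s^x_N,s^u_N\}.$$

A *plan* $\mathbf v=(v_0,\dots,v_{N-1})$ generates $z_0=x$, $z_{\ell+1}=Az_\ell+Bv_\ell$, and has cost
$$J(x,\mathbf v)\doteq\sum_{\ell=0}^{N-1}\big(\|z_\ell\|_Q^2+\|v_\ell\|_R^2\big)+\|z_N\|_P^2 .$$
It is *feasible at level* $\Delta\ge0$ if it satisfies the $2N-1$ constraints
$$\|z_\ell\|\le s^x_\ell+\Delta,\quad\|v_\ell\|\le s^u_\ell+\Delta\quad(\ell\in\mathbb N_1^{N-1}),\qquad\|z_N\|\le s_N+\Delta.\tag{3}$$
Let $\Delta(x,\mathbf v)$ be the least such level. In [1] the two radii have separate increments, but only the larger one is charged, so a common increment gives the same plans. As in the main formulation of [1], $v_0$ is not bounded.

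**Definition 1 (Design).** A design is a choice of the above data satisfying (2), with $N\ge2$, $Q,P\succeq0$, $R\succ0$, and $B$ of full column rank.

This covers the terminal weight of [1], a multiple of the identity, and the Riccati weight used in [2].

### 2.2 On minimal relaxation and exact penalties

**Definition 2 (The two controllers).** Let $\Delta^\star(x)\doteq\min_{\mathbf v}\Delta(x,\mathbf v)$, and call $\Delta(x,\mathbf v)-\Delta^\star(x)$ the *excess* of a plan. The *minimal-relaxation plan* $\mathbf v^\star(x)$ minimizes $J$ among plans of zero excess. The *MS-SMPC plan* with weight $\mu>0$ is
$$\mathbf v_\mu(x)\doteq\arg\min_{\mathbf v}\ J(x,\mathbf v)+\mu\,\Delta(x,\mathbf v).\tag{4}$$
Their first inputs are $u^\star(x)$ and $u_\mu(x)$, and $\delta_\mu(x)$ is the excess of $\mathbf v_\mu(x)$.

Both plans exist and are unique, since $\Delta(x,\cdot)$ is convex and coercive and $J(x,\cdot)$ is strongly convex. The backup problem of [1] leaves ties unresolved. Theorem 1 shows that breaking them by $J$ is the only rule consistent with the limit of (4).

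**Lemma 1.** *The function $\Delta^\star$ is Lipschitz. The plan $\mathbf v_\mu$ and every plan $\mathbf v$ of zero excess have norm at most $Cb$, and*
$$\mu\delta_\mu\le J(x,\mathbf v)-J(x,\mathbf v_\mu)\le Cb\,\|\mathbf v-\mathbf v_\mu\|.\tag{5}$$

*Proof.* The functions $\Delta(\cdot,\mathbf v)$ share a Lipschitz constant, so $\Delta^\star$ is Lipschitz and at most $Cb$. For a plan of zero excess, (3) bounds $v_1,\dots,v_{N-1}$ and $Bv_0=z_1-Ax$ by $Cb$. The first inequality in (5) is the optimality of $\mathbf v_\mu$. It gives $J(x,\mathbf v_\mu)\le Cb^2$, hence $\|\mathbf v_\mu\|\le Cb$. The second follows because $J$ is quadratic. ∎

**Remark 1 (Where the penalty is exact).** Suppose $x=(1-\epsilon)x'$ with $\Delta^\star(x')=0$ and $0<\epsilon\le1$. Scaling a feasible plan for $x'$ gives one for $x$ with margin $c\epsilon$. Mixing it into $\mathbf v_\mu$ with weight at most $C\delta_\mu/\epsilon$ removes the excess, so (5) gives $\mu\delta_\mu\le Cb^2\delta_\mu/\epsilon$. Hence $\mathbf v_\mu=\mathbf v^\star$ once $\mu>Cb^2/\epsilon$. This classical argument covers neither the boundary of the feasible region nor its exterior.

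## 3 Sensitivity under ellipsoidal constraints

### 3.1 Uniform stability of minimizers

**Proposition 1 (Uniform Hölder stability).** *Fix $H\succ0$ and matrices $L_1,\dots,L_d$, and consider*
$$\min_y\ \tfrac12y^\top Hy+f^\top y\quad\text{s.t.}\quad\|L_iy+a_i\|\le s_i,\quad i\in\mathbb N_1^d .$$
*Let $y,y'$ solve two feasible instances with data $(f,a_i,s_i)$ and $(f',a_i',s_i')$. Suppose that all radii are at most $\bar s>0$, and that $\|f-f'\|$, $\|a_i-a_i'\|$ and $|s_i-s_i'|$ are at most $\eta\le\bar s$. Then*
$$\|y-y'\|\le C\bar s\,(\eta/\bar s)^{2^{-d}},$$
*where $C$ depends only on $H,L_1,\dots,L_d$.*

The proof moves the two minimizers toward each other, a device familiar from proximity theorems in integer programming [13].

*Proof.* By scaling, take $\bar s=1$. Let $h=y'-y$. Order the constraints so that $\epsilon_i\doteq\|L_ih\|$ is nondecreasing, and put $\epsilon_0=0$. Let $g_j$ be the orthogonal projection of $h$ onto $\bigcap_{i\le j}\ker L_i$, with $g_0=h$. There are finitely many subsets of constraints, so
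$$\|h-g_j\|\le C\epsilon_j\tag{6}$$
with $C$ independent of the ordering. Call $j$ a *cut* if $y+g_j/2$ is feasible for the first instance and $y'-g_j/2$ for the second. The index $d$ is always a cut.

If $j$ is a cut, optimality gives
$$(Hy+f)^\top g_j\ge0\ge(Hy'+f')^\top g_j,$$
so $g_j^\top Hh\le\eta\|g_j\|$. By (6), $g_j^\top Hg_j\le C(\eta+\epsilon_j)\|g_j\|$, and therefore
$$\|h\|\le C(\eta+\epsilon_j).\tag{7}$$

If $j$ is not a cut, one of the two points violates some constraint $i$. Since $L_ig_j=0$ for $i\le j$, we have $i>j$. Put $p=L_iy+a_i$, $p'=L_iy'+a_i'$ and $s=\max\{s_i,s_i'\}$. By (6), both $p+L_ig_j/2$ and $p'-L_ig_j/2$ lie within $C(\eta+\epsilon_j)$ of $(p+p')/2$. The violation thus gives
$$\|(p+p')/2\|\ge s-C(\eta+\epsilon_j).$$
Since $\|p\|,\|p'\|\le s\le1$, the parallelogram law yields
$$\tfrac14\|p-p'\|^2\le s^2-\|(p+p')/2\|^2\le C(\eta+\epsilon_j).$$
Moreover $\epsilon_{j+1}\le\epsilon_i\le\|p-p'\|+\eta$, so
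$$\eta+\epsilon_{j+1}\le C(\eta+\epsilon_j)^{1/2}.$$
By induction, $\eta+\epsilon_j\le C\eta^{2^{-j}}$ up to and including the first cut. Applying (7) there proves the claim. ∎

### 3.2 A test for slow convergence

**Proposition 2 (Slow first input).** *Fix a design, a state $x$ and an integer $d\ge2$. Suppose that:*

*(a) there is a differentiable curve of plans $\mathbf v(t)$ with $\mathbf v(0)=\mathbf v^\star$ and excess $O(|t|^{2^d})$, along which $J$ has nonzero derivative at $t=0$;*

*(b) every plan of excess $\delta\le1$ satisfies $\|\mathbf v-\mathbf v^\star\|\le C\big(\|v_0-u^\star\|+\delta^{2^{1-d}}\big)$.*

*Then $\liminf_{\mu\to\infty}\mu^{\tau_d}\|u_\mu(x)-u^\star(x)\|>0$.*

*Proof.* By convexity of $J$ and (b), every plan of excess $\delta\le1$ satisfies
$$J(x,\mathbf v^\star)-J(x,\mathbf v)\le C\big(\|v_0-u^\star\|+\delta^{2^{1-d}}\big).\tag{8}$$
Take $|t|=c_0\mu^{-\tau_d}$, with the sign that decreases $J$. Then $\mu|t|^{2^d}=c_0^{2^d}\mu^{-\tau_d}$. For small fixed $c_0$ and large $\mu$, comparing $\mathbf v_\mu$ with $\mathbf v(t)$ in (4) gives
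$$J(x,\mathbf v^\star)-J(x,\mathbf v_\mu)-\mu\delta_\mu\ge c\mu^{-\tau_d}.$$
Lemma 1 shows that $\delta_\mu\to0$. By (8), the left side is at most
$$C\|u_\mu-u^\star\|+\sup_{\delta\ge0}\big(C\delta^{2^{1-d}}-\mu\delta\big)=C\|u_\mu-u^\star\|+O(\mu^{-\tau_{d-1}}).$$
The claim follows because $\tau_{d-1}>\tau_d$. ∎

## 4 Convergence of MS-SMPC

### 4.1 The optimal exponent over all designs

**Theorem 1.** *For every design, with $\tau=\tau_{2N-1}$, there is $C$ such that, for all $x$ and all $\mu>0$,*
$$\|\mathbf v_\mu(x)-\mathbf v^\star(x)\|\le Cb\Big(\frac b\mu\Big)^{\tau},\qquad\delta_\mu(x)\le Cb\Big(\frac b\mu\Big)^{1+\tau}.\tag{9}$$
*Moreover, $\mathbf v^\star$ is Hölder continuous with exponent $2^{-(2N-1)}$ on bounded sets.*

Appendix A contains the proof. Thus the amount of relaxation always converges quickly. The input need not, and neither of the two exponents given for it can be improved.

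**Theorem 2.** *Let $N\ge2$, $\lambda\in(0,1)$ and $0<\rho\le r_u$. There are a design with these parameters, $m=2$, $n=N+3$, $Q=I$ and $R=I$, and a state $x$, such that for every terminal weight $P\succeq0$:*

*(i) $\|u_\mu(x)-u^\star(x)\|=\Theta(\mu^{-\tau_{2N-1}})$ as $\mu\to\infty$;*

*(ii) $\|u^\star((1-\epsilon)x)-u^\star(x)\|=\Theta\big(\epsilon^{2^{-(2N-1)}}\big)$ as $\epsilon\downarrow0$.*

The construction, in Appendix B, uses the classical chain of inequalities $t_j^2\le t_{j-1}$, see [9,10]. It threads this chain backward through all $2N-1$ constraints, so that the deepest link is the applied input. Accuracy $\epsilon$ then requires a weight of order $\epsilon^{-(2^{2N-1}-1)}$.

### 4.2 Slow convergence on an open set of states

Theorem 2 concerns one state, which noise with a density would never hit. One might hope that deep singularities are always this rare. They are not.

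**Theorem 3.** *Let $N\ge3$, $\lambda\in(0,1)$ and $0<\rho\le r_u$. There are a design with these parameters, $m=2N-2$, $n=N^2+1$, $Q=I$ and $R=I$, and a nonempty open set $\mathcal O$, such that for every $P\succeq0$ and every $x\in\mathcal O$,*
$$\liminf_{\mu\to\infty}\ \mu^{\tau_{N-1}}\|u_\mu(x)-u^\star(x)\|>0.$$

The proof is in Appendix C, and it relies on the common relaxation variable. Each radius $s^u_\ell+\Delta$ is a convex combination of $s^u_1+\Delta$ and $s^u_N+\Delta$, with coefficients independent of $\Delta$. Minimizing the single number $\Delta$ can therefore maintain a whole chain of tangencies as the state varies.

### 4.3 Designs with a horizon-independent exponent

Both constructions have $r_x>r_u$. For the opposite ordering, define the one-step minimum-norm gain and its residual,
$$K_\circ\doteq-(B^\top B)^{-1}B^\top A,\qquad q(x)\doteq\|(A+BK_\circ)x\|.$$

**Theorem 4.** *Consider a design with $\rho<r_x\le r_u$.*

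*(i) $\Delta^\star(x)=(q(x)-s_1^x)_+$, and $u^\star(x)=K_\circ x$ whenever $q(x)\ge s^x_1$.*

*(ii) $\|u_\mu(x)-u^\star(x)\|\le Cb^2/\mu$ for all $x$ and all $\mu>0$.*

*Suppose in addition that $K$ and $P$ are the LQR gain and the Riccati matrix of $(A,B,Q,R)$.*

*(iii) If $q(x)\ge s_1^x$, then*
$$\lim_{\mu\to\infty}\mu\big(u_\mu(x)-u^\star(x)\big)=2q(x)(B^\top B)^{-1}(R+B^\top PB)(K-K_\circ)x.\tag{10}$$
*If also $Kx\ne K_\circ x$, then $u_\mu(x)\neq u^\star(x)$ for every $\mu$.*

*(iv) Let $K\ne K_\circ$, and let $\psi:[0,\infty)\to\mathbb R$ be any nondecreasing function. For almost every $x$ with $\Delta^\star(x)>0$, no minimizer of $J(x,\mathbf v)+\psi(\Delta(x,\mathbf v))$ has first input $u^\star(x)$.*

See Appendix D for the proof.

**Remark 2 (On other penalties).** A fractional power such as $\sqrt\Delta$ has infinite slope at zero. In the setting of (iv), exactness needs infinite slope at the current value $\Delta^\star(x)$, and a monotone function has it only on a null set. By (iii), a finite state-dependent weight does not help either.

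**Remark 3 (On the choice of radii).** If $\rho<r_u<r_x$, lowering $r_x$ to $r_u$ preserves (2). It secures the rate $1/\mu$, at the price of a tighter state constraint.

## 5 Closed-loop error in expectation

Run (1) with $u_k=u_\mu(x_k)$ from a fixed $x_0$. The mean discrepancy from the minimal-relaxation input is
$$E_k(\mu)\doteq\mathbb E\,\|u_\mu(x_k)-u^\star(x_k)\|.$$

**Corollary 1.** *Fix $k\ge1$ and let $\mu\to\infty$. For every design, $E_k(\mu)=O(\mu^{-\tau_{2N-1}})$. If $\rho<r_x\le r_u$, then $E_k(\mu)=O(1/\mu)$.*

*Suppose further that the noise has a density bounded away from zero on bounded sets. Then $E_k(\mu)\ge c\mu^{-\tau_{N-1}}$ for the design of Theorem 3. In the LQR setting of Theorem 4, $E_k(\mu)\ge c/\mu$ provided $K\ne K_\circ$ and $A+BK_\circ\ne0$.*

*Proof.* By Lemma 1, $\|u_\mu(x)\|\le Cb(x)$. For each fixed $j$, $\mathbb E\|x_j\|^2$ is therefore bounded uniformly in $\mu$. The upper bounds follow from (9) and Theorem 4(ii).

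For the same reason, $Ax_{k-1}+Bu_{k-1}$ lies with probability at least $1/2$ in a ball independent of $\mu$. On each bounded set, the density of $x_k$ thus has a positive lower bound independent of $\mu$. Apply Fatou's lemma on a ball contained in $\mathcal O$, or in the nonempty open set $\{q(x)>s_1^x,\ Kx\ne K_\circ x\}$. ∎

## 6 Numerical example

The double integrator of [1] has, in its original coordinates,
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0.5\\1\end{bmatrix},\quad W_x=\begin{bmatrix}10.9264&-3.7386\\-3.7386&3.8143\end{bmatrix},$$
with $Q=I$, $R=10$, $\lambda=0.7503$, $\rho=2.146$, $r_x=12.101$ and $r_u=21.145$. Theorem 4 applies. For every $N\ge2$, the feasible region is the strip $|x_1+x_2/2|\le45.7$, up to rounding. Outside it, the backup controller is the linear gain $K_\circ\approx-[0.3615\ \ 1.1807]$, whereas the LQR gain is $K\approx-[0.2068\ \ 0.6756]$.

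Take the Riccati terminal weight, for which $R+B^\top PB\approx23.4$, and the vertex $x=(40,40)$ of the state constraint set. Then $\Delta^\star(x)\approx3.62$, and evaluating (10) gives
$$u_\mu(x)-u^\star(x)\approx3.3\times10^4/\mu\qquad\text{for large }\mu.$$
No finite weight is exact, and an input error of $0.1$ needs $\mu\approx3\times10^5$. This is the favourable case. At the horizon $N=10$ used in [1], the exponents in Theorems 2 and 3 are $1/524287$ and $1/511$.

## 7 Conclusion and future works

With ellipsoidal constraints, penalized and minimal relaxation are in general different controllers at every finite weight. Over all designs of horizon $N$, the optimal exponent for their difference is $1/(2^{2N-1}-1)$. It improves to one when $\rho<r_x\le r_u$, while outside that range it can be exponentially small in $N$ even in expectation.

Three points remain open. Our slow examples have dimension growing with $N$, and we do not know the worst exponent at fixed dimension. The worst exponent in expectation is only located between $\tau_{2N-1}$ and $\tau_{N-1}$. Finally, we have not treated the variants of [1] that bound the first input.

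## Appendix

### A Proof of Theorem 1

The plans $\mathbf v^\star$ and $\mathbf v_\mu$ minimize $J(x,\cdot)$ under (3) at the levels $\Delta^\star$ and $\Delta^\star+\delta_\mu$, respectively. These are instances of Proposition 1 with $d=2N-1$, and their matrices do not depend on $x$. By Lemma 1, all radii are at most $Cb$. Writing $e=\|\mathbf v_\mu-\mathbf v^\star\|/b$, Proposition 1 and (5) give
$$e^{2^d}\le C\,\frac{\delta_\mu}b\le C\,\frac b\mu\,e .$$
Both bounds in (9) follow.

For continuity, compare the problems defining $\mathbf v^\star(x)$ and $\mathbf v^\star(x')$. Their linear terms and centres are linear in the state, and their radii are Lipschitz in it by Lemma 1. On a bounded set, Proposition 1 therefore applies with a fixed $\bar s$ and $\eta=C\|x-x'\|$. ∎

### B Proof of Theorem 2

#### B.1 The design

Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, and let $S$ be the shift with $Se_i=e_{i+1}$ for $i<N$ and $Se_N=0$. Put
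$$\chi_\ell=s^u_N(2/\lambda)^{N-\ell}e_\ell .$$
Choose $r_x>r_u$ so large that $s^x_\ell>\|\chi_\ell\|$ for $\ell\in\mathbb N_1^{N-1}$. Then $s_N=s^u_N$. For these $\ell$, set $\bar\xi_\ell=((s_\ell^x)^2-\|\chi_\ell\|^2)^{1/2}>0$, and let $\bar\xi_0=\bar\xi_N=0$. Define row vectors $F,G$ by $Fe_N=Ge_N=0$ and
$$F\chi_\ell=\bar\xi_{\ell+1}-\bar\xi_\ell,\qquad G\chi_\ell=s^u_\ell,\qquad\ell\in\mathbb N_0^{N-1}.$$

The plant has state $(\chi,\xi,\zeta)\in\mathbb R^{N+1}\times\mathbb R\times\mathbb R$, input $(\alpha,\beta)$, and nominal dynamics
$$\chi^+=\tfrac\lambda2S\chi,\qquad\xi^+=\xi+F\chi+\gamma\beta,\qquad\zeta^+=\kappa(G\chi-\alpha),$$
where $\gamma=(1+\|F\|^2)^{1/2}$ and $\kappa=\lambda/(2\|G\|)$. The gain given by $\alpha=0$, $\beta=-(\xi+F\chi)/\gamma$ has norm one. Its closed loop sends the state to $(\frac\lambda2S\chi,0,\kappa G\chi)$ and has norm at most $\lambda$. With $\Gamma_w=(1-\lambda)^2I$, this is a design.

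Take $x=(\chi_0,0,0)$. The plan $\bar v_\ell=(s_\ell^u,0)$ produces $z_\ell=(\chi_\ell,\bar\xi_\ell,0)$ and satisfies all of (3) with equality at level zero. Thus $\Delta^\star(x)=0$.

#### B.2 Proof of (i)

For any plan, write $\tilde\alpha_\ell=\alpha_\ell-s^u_\ell$ and $\tilde\xi_\ell=\xi_\ell-\bar\xi_\ell$. The dynamics give
$$\tilde\alpha_\ell=-\zeta_{\ell+1}/\kappa,\qquad\tilde\xi_\ell=\xi_N-\gamma\sum_{i=\ell}^{N-1}\beta_i.\tag{11}$$
Let $d=2N-1$ and
$$(t_1,\dots,t_d)=(\zeta_N,\beta_{N-1},\zeta_{N-1},\dots,\beta_1,\zeta_1).$$
By (11), $(\xi_N,t_1,\dots,t_d)$ are affine coordinates on plans, with $\beta_0$ determined by $\tilde\xi_0=0$. The only input depending on $t_d$ is $\alpha_0$. Feasibility at level $\delta$ means that, for $\ell\in\mathbb N_1^{N-1}$,
$$\begin{aligned}\xi_N^2+\zeta_N^2&\le2s_N\delta+\delta^2,\\ \beta_\ell^2+\tilde\alpha_\ell^2+2s^u_\ell\tilde\alpha_\ell&\le2s_\ell^u\delta+\delta^2,\\ \zeta_\ell^2+\tilde\xi_\ell^2+2\bar\xi_\ell\tilde\xi_\ell&\le2s^x_\ell\delta+\delta^2.\end{aligned}\tag{12}$$

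Let $\delta\le1$. The first line gives $|\xi_N|,|t_1|\le C\delta^{1/2}$. For $j\ge2$, the other lines and (11) give
$$t_j^2\le C(\delta+|\xi_N|+|t_1|+\dots+|t_{j-1}|).$$
Hence $|t_j|\le C\delta^{2^{-j}}$. Taking $\delta=0$ shows that $\mathbf v^\star=\bar{\mathbf v}$. Every input other than $\alpha_0$ deviates by $O(\delta^{2^{1-d}})$, which proves condition (b) of Proposition 2.

For condition (a), take $\xi_N=0$, $t_d=t$ and $t_{j-1}=Mt_j^2$, where $M$ exceeds $\kappa/s^u_\ell$ and $1/(\gamma\bar\xi_\ell)$ for all $\ell\in\mathbb N_1^{N-1}$. By (11), for these $\ell$,
$$\tilde\alpha_\ell=-M\beta_\ell^2/\kappa,\qquad\tilde\xi_\ell\le-\gamma M\zeta_\ell^2 .$$
For small $|t|$, also $|\tilde\alpha_\ell|\le s^u_\ell$ and $|\tilde\xi_\ell|\le\bar\xi_\ell$. The last two lines of (12) then hold with $\delta=0$, and the excess is $O(t_1^2)=O(|t|^{2^d})$.

To first order, only $\alpha_0=r_u-t/\kappa$ and $\zeta_1=t$ change. The derivative of $J$ is therefore $-2r_u/\kappa\neq0$, whatever $P$ is. Proposition 2 and Theorem 1 give (i).

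#### B.3 Proof of (ii)

The state $(1-\epsilon)x$ is feasible. By homogeneity, $\mathbf v=\mathbf v^\star((1-\epsilon)x)/(1-\epsilon)$ minimizes $J(x,\cdot)$ when all level-zero radii are divided by $1-\epsilon$. Its excess at $x$ is $O(\epsilon)$. For small fixed $c_0$, the curve above is feasible for this enlarged problem at $|t|=c_0\epsilon^{2^{-d}}$. Together with (8), this gives
$$c\,\epsilon^{2^{-d}}\le J(x,\mathbf v^\star)-J(x,\mathbf v)\le C\|v_0-u^\star(x)\|+C\epsilon^{2^{1-d}}.$$
Since $u^\star((1-\epsilon)x)=v_0+O(\epsilon)$, the lower bound follows. The upper bound is in Theorem 1. ∎

### C Proof of Theorem 3

#### C.1 The design

We will choose $r_x>r_u$, so that $s_N=s_N^u$. Put $\omega_i=(\lambda^i-\lambda^N)/(\lambda-\lambda^N)$. For every $\Delta$,
$$s_i^u+\Delta=\omega_i(s_1^u+\Delta)+(1-\omega_i)(s^u_N+\Delta).\tag{13}$$
Split the input into $N$ blocks,
$$u^{(0)}=\alpha_N,\qquad u^{(1)}=\alpha_1,\qquad u^{(i)}=(\alpha_i,\beta_i)\quad(i\in\mathbb N_2^{N-1}).$$
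For a scalar $\sigma$, and with $\beta_1\doteq0$, define $y\in\mathbb R^N$ by
$$y_1=\sigma-\alpha_1,\qquad y_i=\omega_i\alpha_1+(1-\omega_i)y_1-\alpha_i-\beta_{i-1}\quad(i\in\mathbb N_2^N).\tag{14}$$
Write this linear map as $y=\sigma g+\sum_iM_iu^{(i)}$. Each $M_i$ is injective, and $g\ne0$.

We realize (14) by a standard block shift. The state has blocks $z^{(0)}\in\mathbb R$ and $z^{(1)},\dots,z^{(N)}\in\mathbb R^N$, and
$$\begin{aligned}(z^{(0)})^+&=0,\\ (z^{(1)})^+&=\lambda z^{(0)}g/\|g\|+\lambda^{1-N}M_0u^{(0)},\\ (z^{(i+1)})^+&=\lambda z^{(i)}+\lambda^{i+1-N}M_iu^{(i)},\qquad i\in\mathbb N_1^{N-1}.\end{aligned}$$
Here $\|A\|=\lambda$ and $B$ is injective. With $K=0$ and $\Gamma_w=(1-\lambda)^2I$, this is a design.

From now on, $\alpha_i,\beta_i$ denote the entries of the diagonal blocks $v_\ell^{(\ell)}$ of a plan. All its other blocks are called *spare*. The dynamics couple blocks $z^{(i)}_\ell,v^{(i)}_\ell$ only when they have the same value of $i-\ell$. This value is nonnegative for $x$ and $v_0$, and nonpositive for $z_N$. Consequently
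$$z_N^{(N)}=y,\qquad\text{with }\sigma=\lambda^Nx^{(0)}/\|g\|,$$
and the other blocks of $z_N$ are linear functions of the spare inputs at times $\ell\ge1$.

#### C.2 The minimal-relaxation plan

Let $\mathcal O$ be any nonempty bounded open subset of $\{\sigma>s_1^u+s^u_N\}$, and fix $x\in\mathcal O$. Since $\sigma=\alpha_1+y_1$, every plan has level at least
$$\Delta^\circ\doteq(\sigma-s_1^u-s^u_N)/2>0.$$
Put $\bar\alpha_i=s_i^u+\Delta^\circ$ for $i\in\mathbb N_1^N$. Define $\bar{\mathbf v}$ by $\alpha_i=\bar\alpha_i$, $\beta_i=0$, and zero spare inputs at times $\ell\ge1$, with the spare part of $\bar v_0$ chosen to minimize $J$.

By (13) and (14), this plan gives $y=(\bar\alpha_N,0,\dots,0)$. It satisfies the input and terminal constraints with equality at level $\Delta^\circ$. It is affine in $x$ and independent of $r_x$ and $P$. We can therefore choose $r_x$ so large that it satisfies the remaining state constraints strictly, for all $x\in\mathcal O$. Thus $\Delta^\star=\Delta^\circ$.

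Consider a plan of excess $\delta\le1$. Then $\alpha_1\le\bar\alpha_1+\delta$ and $y_1\le\bar\alpha_N+\delta$, while $\alpha_1+y_1=\bar\alpha_1+\bar\alpha_N$. Hence
$$|\alpha_1-\bar\alpha_1|\le\delta,\qquad|y_1-\bar\alpha_N|\le\delta.$$
Expanding squared norms in (3), and writing $\bar z_N$ for the terminal state of $\bar{\mathbf v}$, we obtain
$$\|z_N-\bar z_N\|^2\le C\delta,\qquad\|v_i-\bar v_i\|^2\le C(\delta+|\alpha_i-\bar\alpha_i|)\quad(i\in\mathbb N_1^{N-1}).$$
By (14), $|\alpha_i-\bar\alpha_i|\le|\beta_{i-1}|+C\delta^{1/2}$ for $i\ge2$. Induction gives
$$\|v_i-\bar v_i\|\le C\delta^{2^{-i}},\qquad i\in\mathbb N_1^{N-1}.\tag{15}$$
For $\delta=0$, only the spare part of $v_0$ remains free. Hence $\mathbf v^\star=\bar{\mathbf v}$.

#### C.3 The lower bound

We apply Proposition 2 with $d=N-1$. Since $B$ is injective, $v_{N-1}$ is a linear function of $x,z_N,v_0,\dots,v_{N-2}$. Condition (b) follows from (15) for $i\le N-2$ and from $\|z_N-\bar z_N\|\le C\delta^{1/2}$.

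For condition (a), let $t_d=t$ and $t_{j-1}=Mt_j^2$, with $M>1/s^u_N$. Keep $\alpha_1$ and all spare inputs fixed, and set
$$\beta_i=t_i\quad(i\in\mathbb N_2^{N-1}),\qquad\alpha_i=\bar\alpha_i-t_{i-1}\quad(i\in\mathbb N_2^N).$$
For small $|t|$ we have $(\bar\alpha_i-Mt_i^2)^2+t_i^2\le\bar\alpha_i^2$, so the input constraints hold at level $\Delta^\star$. The intermediate state constraints remain strict. Moreover $y=(\bar\alpha_N,t_1,0,\dots,0)$, so the excess is $O(t_1^2)=O(|t|^{2^d})$.

To first order, the only quantities that change are $\alpha_N$, $\beta_{N-1}$, and the last entry of $z^{(\ell)}_\ell$ for $\ell\in\mathbb N_1^{N-1}$. That entry equals $\lambda^{1-N}(\bar\alpha_1+t)$ for $\ell=1$, and $\lambda^{\ell-N}t$ for $\ell\ge2$. Therefore
$$\frac{d}{dt}J(x,\mathbf v(t))\Big|_{t=0}=2\lambda^{2-2N}\bar\alpha_1-2\bar\alpha_N>0,$$
because $\bar\alpha_1>\bar\alpha_N>0$. Proposition 2 completes the proof. ∎

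### D Proof of Theorem 4

#### D.1 Proof of (i)

For every $\Delta\ge0$ we have $\lambda(s^x_\ell+\Delta)\le s^x_{\ell+1}+\Delta$. Also $s^x_\ell\le s^u_\ell$. By (2), a first input $u$ followed by $v_\ell=Kz_\ell$ thus has level exactly
$$(\|Ax+Bu\|-s_1^x)_+,\tag{16}$$
and no other continuation has a lower level. Claim (i) follows from
$$\|Ax+Bu\|^2=q^2+\|B(u-K_\circ x)\|^2.\tag{17}$$

#### D.2 Proof of (ii)

If $\delta_\mu=0$, the two plans coincide. Otherwise put
$$s=s_1^x+\Delta^\star,\qquad t=(s^2-q^2)^{1/2},\qquad t_\mu=((s+\delta_\mu)^2-q^2)^{1/2}>0.$$
By (17), both $u^\star$ and $u_\mu$ satisfy $\|B(u-K_\circ x)\|\le t_\mu$. It suffices to show that $t_\mu\le Cb^2/\mu$.

Let $\eta=b\delta_\mu/t_\mu$. Since $t_\mu\le s+\delta_\mu\le Cb$, we have $\delta_\mu\le C\eta$ and
$$t_\mu-t\le(t_\mu^2-t^2)/t_\mu\le C\eta.$$
Replace the first input of $\mathbf v_\mu$ by $K_\circ x+(t/t_\mu)(u_\mu-K_\circ x)$. The resulting plan $\tilde{\mathbf v}$ is within $C\eta$ of $\mathbf v_\mu$. It satisfies $\|z_1\|\le s$, and it violates the other constraints of level $\Delta^\star$ by at most $C_1\eta$, for some constant $C_1$.

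Next we build a plan $\hat{\mathbf v}$ with the same first input and a margin in those constraints. Since $\rho<r_x$, the ratio $\lambda_1=s_2^x/s_1^x$ lies in $(\lambda,1)$. Fix $\epsilon\in(0,1)$ with $\lambda+\epsilon\|B\|<\lambda_1$. Take $\hat v_1=(1-\epsilon)Kz_1$ and $\hat v_\ell=K\hat z_\ell$ for $\ell\ge2$. Then $\|\hat v_1\|\le(1-\epsilon)s$ and, for $\ell\ge2$,
$$\|K\hat z_\ell\|\le\|\hat z_\ell\|\le\lambda^{\ell-2}(\lambda+\epsilon\|B\|)s,\qquad s^x_\ell+\Delta^\star\ge\lambda^{\ell-2}\lambda_1s.$$
All constraints except the one on $z_1$ therefore have margin at least $c_1s$, for some constant $c_1>0$.

Mix $\hat{\mathbf v}$ into $\tilde{\mathbf v}$ with weight $C_1\eta/(C_1\eta+c_1s)$. The mixture has zero excess. The two plans share their first input, so $\|\hat{\mathbf v}-\tilde{\mathbf v}\|\le C(s+\eta)$, and the mixture is within $C\eta$ of $\mathbf v_\mu$. Now (5) gives
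$$\mu\delta_\mu\le Cb\eta=Cb^2\delta_\mu/t_\mu,$$
which is the required bound.

#### D.3 Proof of (iii)

Let $H=R+B^\top PB$. The Riccati equation gives
$$J(x,\mathbf v)=\|x\|_P^2+\sum_{\ell=0}^{N-1}\|v_\ell-Kz_\ell\|_H^2 .$$
For a given first input, continuing with $K$ thus minimizes both the cost and the level. If $q\ge s_1^x$, then (16) and (17) show that $e=u_\mu-K_\circ x$ minimizes
$$\|e-(K-K_\circ)x\|_H^2+\mu\,(q^2+\|Be\|^2)^{1/2}.$$
Its stationarity condition is
$$\frac{\mu B^\top Be}{(q^2+\|Be\|^2)^{1/2}}=2H\big((K-K_\circ)x-e\big).$$
Hence $e=0$ only if $Kx=K_\circ x$. By (ii), $e\to0$ as $\mu\to\infty$, and (10) follows.

#### D.4 Proof of (iv)

If $q\equiv0$, no state needs relaxation. Otherwise $q$ is the norm of a nonzero linear map, so the preimage under $q$ of a null set is null. By Lebesgue's theorem, the monotone function $\psi$ has a finite derivative almost everywhere. For almost every $x$ with $\Delta^\star(x)>0$, it is therefore differentiable at $\Delta^\star(x)=q(x)-s_1^x$, and also $Kx\ne K_\circ x$.

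Fix such an $x$. Apply $u=K_\circ x+t(K-K_\circ)x$ and continue with $K$. Relative to $\mathbf v^\star$, the cost falls by $(2t-t^2)\|(K-K_\circ)x\|_H^2$. By (17), the level rises by $O(t^2)$, and so does the penalty. For small $t>0$, this plan is strictly better than $\mathbf v^\star$. By D.3, $\mathbf v^\star$ is optimal among plans with first input $u^\star$, so none of them is a minimizer. ∎
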